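# A Sharp Sampling Threshold for Time-Triggered Funnel Control of Unknown Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the time-triggered funnel controller of Schaa and Berger keeps the tracking error bounded. The plant is a fully actuated first order system on $\mathbb R^n$ with unknown $L$-Lipschitz drift. It is measured continuously, and its input is held for periods of length at most $h$. Let $\alpha$ be the decay rate of the auxiliary state. For $n\ge2$, all signals are bounded if $Lh<2\pi$ and $\alpha h<2\min_{|\zeta|\le Lh}\operatorname{Re}\frac{\zeta}{e^\zeta-1}$. If the latter inequality is strictly reversed, or if $Lh\ge 2\pi$, the error grows exponentially for some affine plant sampled with period $h$. Hence a successful tuning exists if and only if $Lh<\kappa\approx2.83297$, whatever the funnel. The proof rests on a sharp inequality between the initial velocity and the displacement along orbits of Lipschitz vector fields, which refines Yorke's period bound.

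## I. Introduction

Funnel control [2], [3] confines the tracking error of an unknown plant to a prescribed region by raising the gain near the boundary of that region. A zero-order hold interferes with this mechanism, since a large input continues to act after the error that caused it has disappeared. Simulations in [4] show that the direct sampled implementation can fail even at high sampling rates.

Lanza et al. [5] guarantee the funnel constraint from sampled measurements, under a sufficient step size condition that involves the funnel and bounds on the dynamics. Euler discretizations of the continuous-time closed loop are analyzed in [6]. Schaa and Berger [1] retain continuous measurements and absorb the effect of the hold in an auxiliary state $I$. Under a growth condition on the drift, their corrected error stays in the funnel for *every* predefined sampling schedule. However, their bound on $I$, and hence on the actual tracking error, grows with time [1, Rem. 7]. It is therefore natural to ask for which schedules this controller tracks.

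Admissible sampling periods for nonlinear systems are usually estimated by sufficient Lyapunov conditions, see e.g. [7]. For scalar plants with sampled measurements and an unknown drift of linear growth rate $L$, Xue and Guo showed that stabilization is possible for $Lh<\log4$ and impossible for $Lh>7.53$, see [8]. These results concern other information structures and do not answer our question.

In this paper, we answer it for globally Lipschitz drifts in every dimension. We give an explicit threshold below which all signals are bounded (Theorem 5), and above which the error can diverge exponentially (Theorem 8). The threshold does not depend on the funnel, the reference, the initial values or the size of the drift. To our knowledge, it is the first exact sampling threshold for a funnel controller over a class of nonlinear systems.

The proof has two parts. The funnel law turns out to estimate the unknown drift, so that the held input approximates a sampled feedback linearization. The stability of the latter depends on how far an orbit of a Lipschitz vector field can turn during one sampling interval. Yorke [9] proved that a nonconstant orbit cannot close up before time $2\pi/L$, and bounds on the rotation of orbits are given in [10]. We show that logarithmic spirals are exactly extremal for the quantity that matters here, at all times below $2\pi/L$ (Theorem 2).

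Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\mathbb R^2$ is identified with $\mathbb C$. We write $W^{k,\infty}$ for the usual Sobolev spaces and $\|\cdot\|_\infty$ for the essential supremum norm. For $L>0$, $\mathcal F_L$ is the set of maps $f:\mathbb R^n\to\mathbb R^n$ with $\|f(x)-f(x')\|\le L\|x-x'\|$ for all $x,x'$.

## II. Problem Formulation

Let $\mathcal T=(t_k)$ satisfy $0=t_0<t_1<\dots$ and $t_k\to\infty$, and put $(S_{\mathcal T}u)(t)=u(t_k)$ on $[t_k,t_{k+1})$. We study the plant

$$\dot y=f(y)+S_{\mathcal T}u,\qquad y(0)=y^0,\tag{1}$$

with unknown $f\in\mathcal F_L$, under the controller from [1]:

$$\boxed{\begin{aligned}u&=-\frac{e}{1-\varphi^2\|e\|^2},\qquad e=y-y_{\rm ref}+I,\\ \dot I&=-\alpha I+u-S_{\mathcal T}u,\qquad I(0)=I^0.\end{aligned}}\tag{2}$$

We always assume that $\alpha>0$, $y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R^n)$, $\varphi\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R)$, $\inf\varphi>0$ and $\varphi(0)\|e(0)\|<1$. We set $K=\|\dot\varphi/\varphi\|_\infty$.

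Since $f$ has linear growth, [1, Thm. 6] provides a global solution with $\varphi(t)\|e(t)\|<1$ for all $t\ge0$. It is unique, because the right-hand side is locally Lipschitz in the state on each sampling interval. The objective is to decide whether $y-y_{\rm ref}$ is bounded for all $f\in\mathcal F_L$.

**Definition 1.** Let $B(\zeta)=\zeta/(e^\zeta-1)$, with $B(0)=1$. Set $\mu_1(r)=B(r)$ for $r\ge0$. For $n\ge2$, set
$$\mu_n(r)=\min_{\zeta\in\mathbb C,\ |\zeta|\le r}\operatorname{Re}B(\zeta)\qquad(0\le r<2\pi),$$
and $\mu_n(r)=-\infty$ for $r\ge2\pi$. The *sampling condition* is

$$\alpha h<2\mu_n(Lh).\tag{3}$$

The function $\mu_2$ is continuous on $[0,2\pi)$, and it is strictly decreasing by the minimum principle. Since $\mu_2(0)=1$ and $\operatorname{Re}B(i\pi)=0$, it has a unique zero $\kappa\le\pi$.

At a minimizer $\zeta$ for $r=\kappa$, the number $B(\zeta)\neq0$ is imaginary and $\zeta B'(\zeta)=B(\zeta)(1-B(\zeta)-\zeta)$ is real. This forces $\operatorname{Re}\zeta=1$, so
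$$\kappa=\sqrt{1+b^2},\qquad \cos b+b\sin b=e^{-1}.$$
These equations determine $\kappa\approx2.83297$ uniquely in $[1,\pi]$, see [12, Sec. 4]. The constant is known from geometric function theory. It goes back to Mocanu [11] and is the radius of starlikeness of $e^\zeta-1$.

## III. Displacement Along Lipschitz Vector Fields

**Theorem 2.** *Let $r>0$, with $r<2\pi$ if $n\ge2$. There is $c_r>0$ with the following property. If $f\in\mathcal F_L$, $0<L\sigma\le r$ and $\dot z=f(z)$, then $v=\dot z(0)$ and $X=z(\sigma)-z(0)$ satisfy*

$$\sigma\langle v,X\rangle\ge\mu_n(r)\|X\|^2,\qquad \|X\|\ge c_r\sigma\|v\|.\tag{4}$$

*The constant $\mu_n(r)$ cannot be increased.*

*Proof.* For $f(z)=\lambda z$ on $\mathbb R$ or $\mathbb C$ we have $\sigma v=B(\lambda\sigma)X$, which proves the last assertion.

Rescaling time, we may assume that $\sigma=1$ and $L=r$. Then $x=z-z(0)$ belongs to $W^{2,\infty}([0,1],\mathbb R^n)$ and satisfies

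$$x(0)=0,\qquad\|\ddot x\|\le r\|\dot x\|\ \text{ a.e.},\qquad\|\dot x-v\|\le r\|x\|.\tag{5}$$

If $n=1$, then $\dot x$ has the sign of $v$ and $e^{-rt}|v|\le|\dot x(t)|\le e^{rt}|v|$. Integration gives (4).

Let $n\ge2$. We will integrate the two inequalities in (5) against nonnegative weights, chosen so that a logarithmic spiral minimizes the resulting quadratic form.

*Step 1: We introduce auxiliary functions.*
Fix $\lambda=a+ib$ with $|\lambda|=r$, $a\ge0$ and $b>0$. Put $E(t)=(e^{\lambda t}-1)/\lambda$ and $E_1=E(1)=1/B(\lambda)$. In Steps 1–5 we assume that $\operatorname{Im}E_1>0$. Define
$$g(t)=\int_0^te^{a\tau}\frac{\sin b\tau}{b}\,d\tau=\frac{\operatorname{Im}E(t)}b,\qquad s(t)=\int_0^te^{-a\tau}\frac{\sin b\tau}{b}\,d\tau,\qquad W=e^{2at}s.$$
Let $V,U,\theta$ be the primitives of $s,W,e^{2at}$, respectively, that vanish at $0$. Then

$$\begin{gathered}\dot g=e^{2at}\dot s,\qquad \ddot g-2a\dot g+r^2g=1,\qquad\ddot s+2a\dot s+r^2s=1,\\ W=g+2aU,\qquad r^2V=t-\dot s-2as,\qquad r^2U=\theta-\dot g,\\ \dot g^2-g\ddot g=W,\qquad\dot s^2-s\ddot s=e^{-2at}g.\end{gathered}\tag{6}$$

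The first line is a direct computation. It gives $\ddot g=e^{2at}(1-r^2s)$, and the second line then follows by differentiation. In each identity of the third line, both sides vanish at $0$ and solve the same equation, namely $\dot Y=2aY+\dot g$ and $\dot Y=-2aY+\dot s$, respectively.

Both $g$ and $s$ increase strictly on $[0,\pi/b]$ and decrease strictly on $[\pi/b,2\pi/b]$. Since $1<2\pi/b$, $g(1)>0$ and $s(2\pi/b)\ge0$, both are positive on $(0,1]$. By the last identity in (6), $\dot s/s$ is strictly decreasing there. Hence
$$\Delta(t,\tau):=s(t)\dot s(\tau)-\dot s(t)s(\tau)>0\qquad(0<\tau<t\le1),$$
and on $(0,1]$ we obtain
$$\Omega:=s^2-\dot sV=\int_0^t\Delta(t,\tau)\,d\tau>0,\qquad \omega:=gW-\dot gU=\int_0^te^{2a(t+\tau)}\Delta(t,\tau)\,d\tau>0.$$

*Step 2: We derive an equation and an inequality for $\omega$.*
By (6),

$$\dot\omega=g\dot W-\ddot gU=2a\omega+g\theta-U.\tag{7}$$

Using (6) again, we find
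$$\begin{aligned}\ddot\omega-2a\dot\omega&=\dot g\theta+e^{2at}g-W,\\ r^2\omega&=g(e^{2at}-\ddot g)-\dot g(\theta-\dot g)=e^{2at}g-\dot g\theta+W,\\ \dot g\dot\omega-\ddot g\omega&=g(\dot g\dot W-\ddot gW)=ge^{4at}(\dot s^2-s\ddot s)=e^{2at}g^2.\end{aligned}$$
Therefore

$$\ddot\omega-2a\dot\omega+r^2\omega=2(\dot g\dot\omega-\ddot g\omega)/g.\tag{8}$$

Next we claim that

$$V\omega+\Omega\dot\omega\ge0\quad\text{on }(0,1].\tag{9}$$

If $bt\le\pi$, then $s$ is increasing on $[0,t]$ and $s(t)\le g(t)$. Thus $U\le\theta g$, and (7) gives $\dot\omega\ge0$.

If $bt>\pi$, then $\dot s<0$, so $Z:=e^{-2at}g-t\dot s>0$. From (6) we get $r^2\Omega=s+Z$, and hence
$$\ddot g\Omega+\dot gV=e^{2at}(s^2-r^2s\Omega)=-e^{2at}sZ.$$
Since $V\omega+\Omega\dot\omega=g(\dot W\Omega+WV)-U(\ddot g\Omega+\dot gV)$, it follows that
$$\begin{aligned}r^2e^{-2at}(V\omega+\Omega\dot\omega)&=g\big[(\dot s+2as)(s+Z)+s(t-\dot s-2as)\big]+(\theta-\dot g)sZ\\&=tgs+Z\big[s(\theta+2ag)-2a\dot sU\big]>0.\end{aligned}$$
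This proves (9).

*Step 3: We construct the weights.*
Put
$$\gamma=\frac{s(1)}{V(1)},\qquad p=e^{-2at}\Big(1-\gamma\frac Vs\Big),\qquad q=\gamma e^{-2at}\frac V{s^2}.$$
Since $(V/s)'=\Omega/s^2>0$, we have $p,q\ge0$ and $p(1)=0$. Moreover, $p$ is smooth on $[0,1]$, and $q=O(1/t)$ at $0$. On $\mathcal X=\{\xi\in W^{2,\infty}([0,1],\mathbb R):\xi(0)=0\}$ define the symmetric bilinear form
$$Q(\xi,\eta)=\int_0^1\Big\{p\,\big(\ddot\xi\ddot\eta-r^2\dot\xi\dot\eta\big)+q\,\big((\dot\xi-\dot\xi(0))(\dot\eta-\dot\eta(0))-r^2\xi\eta\big)\Big\}\,dt,$$
and extend it complex bilinearly. By (5), the components of $x$ satisfy $\sum_iQ(x_i,x_i)\le0$.

The equation for $s$ gives $\dot s+\bar\lambda s=e^{-\lambda t}E$. Differentiating $pe^{\lambda t}=e^{-\bar\lambda t}(1-\gamma V/s)$, we therefore get
$$qE-(pe^{\lambda t})'=(\bar\lambda+\gamma)e^{-\bar\lambda t}.$$
For $\xi\in\mathcal X$, let $\chi=\dot\xi-\dot\xi(0)-\bar\lambda\xi$. Using $\dot E-1=\lambda E$ and $\chi(0)=p(1)=0$, we obtain

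$$\begin{aligned}Q(E,\xi)&=\lambda\int_0^1\big(pe^{\lambda t}\dot\chi+qE\chi\big)\,dt=\lambda(\bar\lambda+\gamma)\int_0^1e^{-\bar\lambda t}\chi\,dt\\&=\Gamma\,\big(\xi(1)-\bar E_1\dot\xi(0)\big),\qquad\text{where }\Gamma:=(r^2+\gamma\lambda)e^{-\bar\lambda}\ne0.\end{aligned}\tag{10}$$

*Step 4: We show that $Q(\xi,\xi)\ge0$ if $\xi\in\mathcal X$ and $\dot\xi(0)=\xi(1)=0$.*
Since $g\sim t^2/2$ at $0$, the function $\eta=\xi^2/g$ lies in $\mathcal X$, and $\dot\eta(0)=\eta(1)=0$. The imaginary part of (10) gives $Q(g,\eta)=0$.

With $m=\dot g/g$ and $\ell=\dot\xi-m\xi$, we have the Picone identities
$$\dot\xi^2-\dot g\dot\eta=\ell^2,\qquad\ddot\xi^2-\ddot g\ddot\eta=(\dot\ell+m\ell)^2-2(\ddot g/g)\ell^2.$$
Subtracting $Q(g,\eta)$ from $Q(\xi,\xi)$ thus yields
$$Q(\xi,\xi)=\int_0^1\Big\{p(\dot\ell+m\ell)^2+\big(q-r^2p-2p\ddot g/g\big)\ell^2\Big\}\,dt.$$
Let $j=\dot\omega/\omega$. We insert the inequality $(\dot\ell+m\ell)^2\ge j(\ell^2)'+(2mj-j^2)\ell^2$ and integrate by parts. There are no boundary terms, because $p(1)=0$, while $\ell=O(t)$ and $j=O(1/t)$ at $0$. As $\dot p=-2ap-\gamma e^{-2at}\Omega/s^2$, the result is
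$$Q(\xi,\xi)\ge\int_0^1\Big\{\gamma e^{-2at}\frac{V+\Omega j}{s^2}+p\Big[2(a+m)j-\frac{\ddot\omega}\omega-\frac{2\ddot g}g-r^2\Big]\Big\}\ell^2\,dt.$$
The square bracket vanishes by (8), and the remaining term is nonnegative by (9).

*Step 5: We obtain a quadratic inequality for $v$ and $X$.*
Given $\xi\in\mathcal X$, set
$$\xi_0=2\operatorname{Re}\Big(\frac{\xi(1)-\bar E_1\dot\xi(0)}{2i\operatorname{Im}E_1}\,E\Big).$$
Then $\dot\xi_0(0)=\dot\xi(0)$ and $\xi_0(1)=\xi(1)$, so $Q(\xi_0,\xi-\xi_0)=0$ by (10). Step 4 and (10) now give
$$Q(\xi,\xi)\ge Q(\xi_0,\xi_0)=\frac{\operatorname{Im}\big[\Gamma(\xi(1)-\bar E_1\dot\xi(0))^2\big]}{\operatorname{Im}E_1}.$$
Summing over the components of $x$, we arrive at

$$A_2\|v\|^2-2A_1\langle v,X\rangle+A_0\|X\|^2\le0,\qquad A_i:=\operatorname{Im}\big(\Gamma\bar E_1^{\,i}\big),\quad i=0,1,2.\tag{11}$$

Since $\Gamma\ne0$ and $E_1\notin\mathbb R$, we have $(A_0,A_1)\neq(0,0)$.

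*Step 6: We choose $\lambda$.*
Write $\lambda=re^{i\psi}$. At $\psi=\pi/2$,
$$\operatorname{Im}E_1=\frac{1-\cos r}{r}>0,\qquad A_2=\frac{4\gamma\sin^2(r/2)}{r}>0.$$
Thus (11) bounds $\|v\|$ by a multiple of $\|X\|$, which is the second inequality in (4).

For the first inequality we may assume that $X\ne0$. Choose $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta=\langle v,X\rangle/\|X\|^2$ and $|\zeta|=\|v\|/\|X\|$. Let $\psi_0\in[0,\pi/2)$ be minimal such that $\operatorname{Im}E_1>0$ and $A_2>0$ for all $\psi\in(\psi_0,\pi/2]$.

For $\psi\in(\psi_0,\pi/2)$, inequality (11) places $\zeta$ in a closed disc with real diameter $[d_-,d_+]$, where
$$d_-+d_+=2A_1/A_2,\qquad d_-d_+=A_0/A_2.$$
The spiral $x=E$ gives equality in (11), so $B(\lambda)$ lies on the boundary of this disc:
$$\big(\operatorname{Re}B(\lambda)-d_-\big)\big(d_+-\operatorname{Re}B(\lambda)\big)=\big(\operatorname{Im}B(\lambda)\big)^2.$$
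The spiral with exponent $-\lambda$ also satisfies (5), so the disc contains $B(-\lambda)=B(\lambda)+\lambda$. Hence $d_+-\operatorname{Re}B(\lambda)\ge a$.

Now let $\psi\downarrow\psi_0$. Then $a$ stays away from zero, so $d_-$ remains bounded. There are two cases.

- If $\operatorname{Im}E_1=0$ at $\psi_0$, then $\operatorname{Im}B(\lambda)\to0$.
- Otherwise $\psi_0>0$ and $A_2\to0$, while $(A_0,A_1)$ has a nonzero limit. This forces $d_+\to\infty$.

In both cases $\operatorname{Re}B(\lambda)-d_-\to0$. Since $\operatorname{Re}\zeta\ge d_-$, we conclude that $\operatorname{Re}\zeta\ge\operatorname{Re}B(re^{i\psi_0})\ge\mu_n(r)$. ∎

**Remark 3.** The second inequality in (4) contains Yorke's theorem. Together with the first, it shows that a nonconstant orbit cannot return to the hyperplane through $z(0)$ orthogonal to $\dot z(0)$ before time $\kappa/L$. This is sharp for $n\ge2$. The Gronwall estimate of $\|X-\sigma v\|$ gives the same conclusion only for $e^{L\sigma}<1+2L\sigma$, that is, up to $L\sigma\approx1.256$.

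For affine $f$, (4) also follows from von Neumann's inequality [13]. Theorem 2 says that nonlinear fields do no worse in the first inequality. Combining quadratic constraints by nonnegative multipliers is a standard device of robust control [14], and Step 4 uses the classical arguments of Picone and Jacobi. The new ingredients are the weights $p,q$ and the inequality (9).

## IV. Controller Analysis

We first show that the funnel law reproduces a nearly constant forcing term, with an error that is independent of the size of that term.

**Lemma 4.** *Let $0<\tau\le t$, $2K\tau\le1$ and $J=[t-\tau,t]$. Suppose that the solution of (1), (2) satisfies $\|\dot e-u-d\|\le\beta$ a.e. on $J$, for a constant vector $d$. Then*
$$\|u(t)+d\|\le204\Big(\beta+\frac1{\tau\varphi(t)}\Big).$$

*Proof.* Put $\eta=\varphi e$ and $\nu=(1-\|\eta\|^2)^{-1}$, so that $\nu\eta=-\varphi u$. Define $\eta_0$ in the open unit ball by $\nu_0\eta_0=\varphi d$, where $\nu_0=(1-\|\eta_0\|^2)^{-1}$. Explicitly, $\nu_0=\frac12+(\frac14+\varphi^2\|d\|^2)^{1/2}$. On $J$, both $\varphi$ and $\nu_0$ vary by a factor of at most $2$.

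The function $N(x)=x/(1-x^2)$ satisfies $N\le N'$ on $[0,1)$, which implies $\|\dot\eta_0\|\le K$. With $D=\beta\max_J\varphi+2/\tau$, we have $K\le D$ and

$$\|\dot\eta+\nu\eta-\nu_0\eta_0\|\le D\quad\text{a.e. on }J.\tag{12}$$

*Step 1: We estimate $\eta-\eta_0$.*
As in [6, Lem. 2],
$$\langle\nu\eta-\nu_0\eta_0,\eta-\eta_0\rangle=\tfrac{\nu+\nu_0}2\|\eta-\eta_0\|^2+\tfrac{\nu-\nu_0}2\big(\|\eta\|^2-\|\eta_0\|^2\big)\ge\tfrac{\nu_0}2\|\eta-\eta_0\|^2.$$
With $\nu_*=\min_J\nu_0$, this gives $\frac d{dt}\|\eta-\eta_0\|\le-\frac{\nu_*}2\|\eta-\eta_0\|+2D$. On $J'=[t-\tau/2,t]$ we therefore have

$$\nu_0\|\eta-\eta_0\|\le2\nu_*\big(2e^{-\nu_*\tau/4}+4D/\nu_*\big)\le16D,\tag{13}$$

where we used $e^{-x}\le1/x$.

*Step 2: We estimate $\delta=\|u\|-\|d\|$.*
By (12) and (13), on $J'$,
$$\|\dot\eta+(\nu-\nu_0)\eta\|\le17D,\qquad\big|(\nu-\nu_0)\|\eta\|-\varphi\delta\big|\le16D.$$
Hence $\big|\frac d{dt}\|\eta\|+\varphi\delta\big|\le33D$ a.e. on $J'$. Moreover,
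$$\varphi\dot\delta=N'(\|\eta\|)\tfrac d{dt}\|\eta\|-(\dot\varphi/\varphi)N(\|\eta\|).$$
Whenever $|\delta|>\delta_*:=35D/\min_J\varphi$, it follows that $\operatorname{sgn}(\delta)\frac d{dt}\|\eta\|\le-2D$ and $\operatorname{sgn}(\delta)\dot\delta\le0$.

Since $0\le\|\eta\|<1$ and $J'$ has length at least $1/D$, we must have $|\delta|\le\delta_*$ somewhere on $J'$. This bound then persists, so $\varphi(t)|\delta(t)|\le70D$. Finally, at time $t$,
$$\varphi\|u+d\|\le|\nu-\nu_0|\,\|\eta\|+16D\le102D\le204\big(\beta\varphi+1/\tau\big).\qquad∎$$

For $T\ge0$, define
$$\Lambda(T)=\operatorname*{ess\,sup}_{t\ge T}\Big(\frac1{\varphi(t)}+\|\dot y_{\rm ref}(t)\|\Big),\qquad\Lambda_\infty=\lim_{T\to\infty}\Lambda(T).$$

**Theorem 5.** *Let $f\in\mathcal F_L$, let $h>0$ satisfy (3), and assume that $t_{k+1}-t_k\le h$ for all sufficiently large $k$. Then the solution of (1), (2) has the following properties:*

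1. *$y$, $I$ and $u$ are bounded on $\mathbb R_{\ge0}$;*
2. *there is $\varepsilon\in(0,1)$ with $\varphi(t)\|e(t)\|\le\varepsilon$ for all $t\ge0$;*
3. *$\limsup_{t\to\infty}\|y(t)-y_{\rm ref}(t)\|\le C\Lambda_\infty$, where $C$ depends only on $n,L,h,\alpha$ and $K$.*

*Proof.* Put $w=y-y_{\rm ref}$ and $\rho=u+f(y)+\alpha w$. Both functions are continuous, and on $[t_k,t_{k+1})$ we have

$$\dot y=f(y)-f(y(t_k))-\alpha w(t_k)+\rho(t_k).\tag{14}$$

*Step 1: We estimate $\rho$ in terms of $\dot y$.*
The held input cancels from the equation for $e$:
$$\dot e=u+f(y)+\alpha w-\alpha e-\dot y_{\rm ref}.$$
Let $0<\tau\le\min\{1,t\}$ with $2K\tau\le1$. Lemma 4 applies with $d=f(y(t))+\alpha w(t)$ and
$$\beta=(L+\alpha)\tau\|\dot y\|_{L^\infty(t-\tau,t)}+(2\alpha+1)\Lambda(t-\tau).$$
With $C_0=204(L+2\alpha+2)$, it yields

$$\|\rho(t)\|\le C_0\big(\tau\|\dot y\|_{L^\infty(t-\tau,t)}+\Lambda(t-\tau)/\tau\big).\tag{15}$$

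Neither (14) nor (15) uses the sampling condition.

*Step 2: We estimate $w$ in terms of $\rho$.*
Fix $m$ such that $t_{k+1}-t_k\le h$ for all $k\ge m$. Let $k\ge m$ and $t=t_k+\sigma\in(t_k,t_{k+1}]$. Let $z$ solve
$$\dot z=f(z)-f(y(t_k))-\alpha w(t_k),\qquad z(t_k)=y(t_k),$$
and put $X=z(t)-z(t_k)$. Theorem 2, with $r=Lh$ and $v=-\alpha w(t_k)$, gives
$$\|w(t_k)+X\|^2\le\|w(t_k)\|^2-\Big(\frac{2\mu_n(r)}\alpha-\sigma\Big)\frac{\|X\|^2}\sigma\le(1-2c\sigma)\|w(t_k)\|^2.$$
Here $c=\frac12\alpha c_r^2(2\mu_n(r)-\alpha h)$, which is positive by (3).

Gronwall's inequality gives $\|y(t)-z(t)\|\le\sigma e^{Lh}\|\rho(t_k)\|$. Consequently,
$$\|w(t)\|\le e^{-c\sigma}\|w(t_k)\|+\sigma\big(e^{Lh}\|\rho(t_k)\|+\Lambda(t_k)\big).$$
Let $R_\rho(t)$ and $R_w(t)$ be the maxima of $\|\rho\|$ and $\|w\|$ on $[t_m,t]$. Iterating the last estimate, we obtain with $C_1=e^{(L+c)h}/c$ that

$$\|w(t)\|\le e^{-c(t-t_m)}\|w(t_m)\|+C_1\big(R_\rho(t)+\Lambda(t_m)\big),\qquad t\ge t_m.\tag{16}$$

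*Step 3: We show boundedness.*
By (14), $\|\dot y\|\le e^{Lh}(\alpha\|w(t_k)\|+\|\rho(t_k)\|)$ on $[t_k,t_{k+1})$ for $k\ge m$. With $C_2=C_0e^{Lh}(1+\alpha)$, estimate (15) implies

$$\|\rho(t)\|\le C_2\tau\big(R_w(t)+R_\rho(t)\big)+C_0\Lambda(t_m)/\tau,\qquad t\ge t_m+\tau.\tag{17}$$

Fix $\tau\in(0,1]$ with $2K\tau\le1$ and $C_2\tau(1+C_1)\le\frac12$. Inserting (16) into (17) gives, for $t\ge t_m+\tau$,
$$R_\rho(t)\le R_\rho(t_m+\tau)+\tfrac12\big(R_\rho(t)+\|w(t_m)\|+\Lambda(t_m)\big)+C_0\Lambda(t_m)/\tau.$$
Hence $\rho$ is bounded, and so is $w$ by (16). It follows that $y$, $I=e-w$ and $u=\rho-f(y)-\alpha w$ are bounded. Since $N(\varphi\|e\|)=\varphi\|u\|$ is bounded, the second assertion holds as well.

*Step 4: We derive the asymptotic bound.*
Let $w_\infty$ and $\rho_\infty$ be the upper limits of $\|w\|$ and $\|\rho\|$. In (16) and (17), let first $t\to\infty$ and then $m\to\infty$. We obtain
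$$w_\infty\le C_1(\rho_\infty+\Lambda_\infty),\qquad\rho_\infty\le C_2\tau(w_\infty+\rho_\infty)+C_0\Lambda_\infty/\tau.$$
By the choice of $\tau$, this gives $w_\infty\le2C_1(1+C_0/\tau)\Lambda_\infty$. ∎

If the step sizes tend to zero, however slowly, no bound on the Lipschitz constant needs to be known.

**Corollary 6.** *Let $f$ be globally Lipschitz, let $\alpha>0$ be arbitrary, and assume that $t_{k+1}-t_k\to0$. Then $I(t)\to0$, and $\varphi(t)\|y(t)-y_{\rm ref}(t)\|<1$ for all sufficiently large $t$.*

*Proof.* Condition (3) holds for small $h$, so Theorem 5 applies. Then $\dot e$ is bounded and $\varphi\|e\|\le\varepsilon$, so $u$ is globally Lipschitz in time. Hence $u-S_{\mathcal T}u\to0$, and $I\to0$ by (2). Finally, $\varphi\|y-y_{\rm ref}\|\le\varepsilon+\|\varphi\|_\infty\|I\|$. ∎

**Remark 7.** Multiplying $\varphi$ by a constant leaves $K$, and thus $C$, unchanged. Under (3), a constant reference can therefore be tracked with any asymptotic accuracy at a *fixed* sampling rate, by narrowing the funnel and taking $I^0=y_{\rm ref}(0)-y^0$. In contrast to [5], however, the controller needs continuous measurements, and Theorem 5 does not prescribe the transient behavior of $y-y_{\rm ref}$.

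## V. Periodic Sampling Schedules

We now show that the threshold in (3) cannot be improved, for any choice of funnel, reference or initial values.

**Theorem 8.** *Let $t_k=kh$ and $\alpha h>2\mu_n(Lh)$. For all $\varphi,y_{\rm ref},y^0,I^0$ as in Section II, there is an affine $f\in\mathcal F_L$ for which $\|y(t_k)-y_{\rm ref}(t_k)\|$ grows at least exponentially in $k$.*

*Proof. Step 1: We choose the linear part of $f$.*
Select a number $\lambda$ and a subspace $H\subseteq\mathbb R^n$ as follows.

- If $\alpha h>2$, take $\lambda=0$ and $H=\mathbb R^n$.
- If $\alpha h\le2$ and $n=1$, take $\lambda=L$ and $H=\mathbb R$.
- If $\alpha h\le2$ and $n\ge2$, take $H=\mathbb R^2\times\{0\}\cong\mathbb C$, and let $\lambda h$ minimize $\operatorname{Re}B$ on the closed disc of radius $\min\{Lh,\pi\}$ about $0$.

In each case $|\lambda|\le L$ and $\alpha h>2\operatorname{Re}B(\lambda h)$. The latter means that
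$$\vartheta:=|1-\alpha h/B(\lambda h)|>1.$$
Let $A$ act as multiplication by $\lambda$ on $H$ and as zero on $H^\perp$. Then $\Phi=\int_0^he^{At}dt$ is invertible. The matrix $M=\mathrm{id}-\alpha\Phi$ leaves both subspaces invariant, multiplies norms on $H$ by $\vartheta$, and does not increase norms on $H^\perp$. We take $f(y)=Ay+f_0$, with $f_0$ to be chosen.

*Step 2: We derive a perturbed recursion.*
Let $w_k=w(t_k)$ and $v_k=-\alpha w_k+\rho(t_k)$. By (14), $\dot y=e^{A(t-t_k)}v_k$ on $[t_k,t_{k+1})$, so
$$\|w_{k+1}-w_k-\Phi v_k\|\le h\Lambda(0).$$
In particular, on $[t_{k-1},t_k)$ the speed $\|\dot y\|$ is at most $e^{Lh}\|\Phi^{-1}\|(\|w_k\|+\|w_{k-1}\|+h\Lambda(0))$. Put $\delta=(\vartheta-1)/10$ and apply (15) at $t_k$ with a sufficiently small $\tau\le h$. This gives

$$\|w_{k+1}-Mw_k\|\le\delta\big(\|w_k\|+\|w_{k-1}\|+C_3\big),\qquad k\ge1,\tag{18}$$

where $C_3>0$ is independent of $k$ and $f_0$.

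*Step 3: We show divergence.*
Let $P$ be the orthogonal projection onto $H$, put $a_k=\|Pw_k\|$, and consider the condition

$$a_k\ge\max\big\{\|w_k-Pw_k\|,\ \tfrac12\|w_{k-1}\|,\ C_3\big\}.\tag{19}$$

We have $v_0=Ay^0+f_0+u(0)$, and neither $u(0)$ nor $w_0$ depends on $f_0$. Since $\Phi$ is invertible, $f_0$ can be chosen to give $w_1$ any value. We choose it so that (19) holds for $k=1$.

If (19) holds for some $k\ge1$, the right-hand side of (18) is at most $5\delta a_k$. Therefore
$$a_{k+1}\ge(\vartheta-5\delta)a_k=(1+5\delta)a_k\ge\|w_{k+1}-Pw_{k+1}\|.$$
As $\frac12\|w_k\|\le a_k$, condition (19) holds for $k+1$. By induction, $\|w_k\|\ge(1+5\delta)^{k-1}C_3$ for all $k\ge1$. ∎

Since $\mu_1$ is positive, and $\mu_2(r)>0$ exactly for $r<\kappa$, Theorems 5 and 8 have the following consequence.

**Corollary 9.** *Let $t_k=kh$, and fix $\varphi,y_{\rm ref},y^0,I^0$ as in Section II. For $n\ge2$, there is an $\alpha>0$ for which the tracking error is bounded for every $f\in\mathcal F_L$ if and only if $Lh<\kappa$. For $n=1$, such an $\alpha$ exists for all $L$ and $h$.*

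**Remark 10.** Setting $\rho=0$ and $y_{\rm ref}=0$ in (14) gives the closed loop of the model-based sampled feedback linearization $u=-f(y(t_k))-\alpha y(t_k)$. The same proofs show that this law, with period $h$, is globally exponentially stabilizing for all $f\in\mathcal F_L$ if and only if (3) holds. Equality is excluded here because it gives $\vartheta=1$. Thus the model-free controller (2) has the same threshold as this law, which knows $f$ exactly. Cancelling an estimate of the drift is also the idea behind time delay control [15].

## VI. Example

We illustrate the results by an explicit calculation for $n=2$ and $L=8$. For $\zeta=2e^{i\psi}$,
$$\operatorname{Re}\Big(1-\frac\zeta2+\frac{\zeta^2}{12}\Big)=\frac23-\cos\psi+\frac23\cos^2\psi\ge\frac7{24}.$$
The moduli of the remaining terms in the Taylor series of $B$ sum to $\frac23-\cot1$. Hence $\mu_2(2)\ge\cot1-\frac38>0.267$.

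With $\alpha=2$, the value used in the simulations of [1], every schedule with steps of at most $0.25$ therefore yields bounded signals for all $f\in\mathcal F_8$. The period $h=0.28$ already fails for some $f\in\mathcal F_8$, since $2\mu_2(2.24)\le2B(2.24)<0.54<\alpha h$.

A smaller $\alpha$ restores boundedness as long as $h<\kappa/8\approx0.354$. For $h=0.36$, take $\lambda h=1+2.7i$. Then $|\lambda|<8$, and $\cos2.7+2.7\sin2.7<e^{-1}$ gives $\operatorname{Re}B(\lambda h)<0$. Thus $\vartheta>1$ for every $\alpha>0$. Real and purely imaginary $\lambda$ with $|\lambda|\le8$ do not reveal this obstruction, because they all satisfy $\operatorname{Re}B(\lambda h)>0$.

## VII. Conclusion

We have determined the sampling threshold of the time-triggered funnel controller of [1] for globally Lipschitz first order systems. Planar spirals are the worst case in every dimension $n\ge2$, and a successful tuning exists precisely when $Lh$ is below the radius of starlikeness of $e^\zeta-1$. We have not decided whether the tracking error is bounded for the single borderline tuning $\alpha h=2\mu_n(Lh)$. It also remains to be seen how far other model-free controllers with continuous measurements can exceed $\kappa$, and what the threshold becomes for higher relative degree.
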